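# Passivity Is the Tractability Threshold for AC Microgrids with Nonlinear Static Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play stability guarantees for AC microgrids with static loads rest on an inequality that makes each load passive. We show that this inequality marks the exact limit of efficient analysis. We consider balanced networks of π-lines with arbitrary parameters, fed by ideal synchronized voltage sources. The load law is any fixed, continuous, piecewise analytic and efficiently computable law that consumes nonnegative active power and is a constant impedance outside a voltage band. If the non-strict passivity inequality holds, every microgrid has a globally asymptotically stable equilibrium, which can be approximated in polynomial time. If it fails at any voltage, by however little, then finding an approximate equilibrium is PPAD-complete, and deciding whether a stable equilibrium exists is NP-hard. For ZIP and exponential laws with nonnegative parameters, both hardness results hold even when all equilibria have almost equal voltage magnitudes and small angle differences across lines.

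## 1. Introduction

An AC microgrid changes whenever a distributed generation unit (DGU) or a load is connected. One would therefore like to know which loads allow its operating point and stability to be determined efficiently, whatever the network.

Passivity gives a partial answer. Strehle et al. (2020) derive inequalities under which static ZIP and exponential loads have a monotone current–voltage relation, and use them to obtain stability on arbitrary topologies. Their conditions are sufficient, and they propose to look for exact conditions that enlarge the admissible voltage range. Monotone loads are still assumed in recent nonlinear analyses (Jiang, 2026). Other work admits more devices through multipliers or modified ports, again by sufficient conditions (Gorbunov et al., 2026; Hallinan and Lestas, 2026; Ru et al., 2026).

Two kinds of negative result are known. Converse passivity theorems produce a passive environment that destabilizes a given non-passive system (Colgate and Hogan, 1988; Khong and van der Schaft, 2018). They leave open whether an efficient test could recognize the bad networks. AC feasibility is NP-hard on trees (Lehmann et al., 2016) and strongly NP-hard in general (Bienstock and Verma, 2019). These results concern fixed power demands with operating limits. They do not cover nearly passive loads, the stability of equilibria, or the search for an equilibrium that is known to exist.

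In this paper, we classify all load laws satisfying Assumption 1 below, on networks of π-lines with ideal DGUs. We first show that a non-passive load, in parallel with an admittance that just makes it passive, responds like a switch. We then wire such switches into arbitrary directed circuits, although the lines are reciprocal. The construction controls all equilibria of the resulting microgrid and, for the circuits we need, their stability under the full line dynamics.

Our main contributions are that, for every non-passive law in this class, (i) computing an approximate equilibrium is PPAD-complete, and (ii) deciding whether a stable equilibrium exists is NP-hard. PPAD is the class of search problems represented by approximate Brouwer fixed points (Papadimitriou, 1994). Both problems are easy for passive laws, so the non-strict form of the inequality of Strehle et al. is the exact dividing line.

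## 2. Problem Formulation

We write dq vectors as complex numbers, put $\langle u,v\rangle=\operatorname{Re}(\bar u^{\mathsf T}v)$, and scale time so that $\omega_0=1$.

A *microgrid* is a graph of π-lines with positive rational resistances, inductances and capacitances. DGU buses have prescribed constant voltages with rational coordinates in a common dq frame. Every other bus $k$ has a path to a DGU and carries either one load ($\chi_k=1$) or none ($\chi_k=0$). For lines $e=(k,l)$ and non-DGU buses $k$,

$$
\begin{aligned}
L_e\dot I_e&=-(R_e+jL_e)I_e+U_k-U_l,\\
C_k\dot U_k&=-jC_kU_k-\chi_k I_{\rm L}(U_k)-I_k^{\rm out}.
\end{aligned}\tag{1}
$$

Here $C_k$ is the total line capacitance at $k$, and $I_k^{\rm out}$ is the sum of the outgoing line currents. A load consuming $S(r)=P(r)+jQ(r)$ at amplitude $r$ draws

$$
I_{\rm L}(V)=y(|V|)V,\qquad y(r)=\overline{S(r)}/r^2 .
$$

Equilibria are the zeros of the current mismatch

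$$
F(U)=\mathbf YU-\mathbf J+\big(\chi_kI_{\rm L}(U_k)\big)_k ,
$$

where $\mathbf Y$ is the nodal admittance matrix of the non-DGU buses and $\mathbf J$ collects the DGU terms. An *$\varepsilon$-equilibrium* satisfies $\|F(U)\|_\infty\le\varepsilon$.

### 2.1 Preliminaries

**Assumption 1.** The function $y$ is continuous on $[0,\infty)$, satisfies $\operatorname{Re}y\ge0$, and is constant on each side of a band $[r_-,r_+]\subset(0,\infty)$. The band is a finite union of closed intervals, on each of which $y$ is real analytic up to and including the endpoints. At rational arguments, $y$ can be evaluated to $k$ bits in time polynomial in $k$ and the length of the argument.

This covers ZIP and exponential laws with rational parameters and $P\ge0$ on any band with rational endpoints. It differs from the two-tier model of Strehle et al. in that the tiers join continuously and there is also an upper tier, which may start at an arbitrarily high voltage.

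The map $I_{\rm L}$ is globally Lipschitz. Its derivative at $V$, with $r=|V|$, is

$$
v\mapsto av+b\,(V/r)^2\,\bar v,\qquad a=y+\tfrac r2y',\quad b=\tfrac r2y'.
$$

The symmetric part has eigenvalues $\operatorname{Re}a\pm|b|$. Define the *passivity shortage*

$$
g(r)=|b|-\operatorname{Re}a=\frac{|rS'-2S|-rP'}{2r^2},\qquad g^*=\max_{r>0}g(r),\tag{2}
$$

where both one-sided values are included at break points. Integration along segments shows that $I_{\rm L}$ is monotone exactly when $g^*\le0$. For ZIP and exponential laws, $g(r)<0$ is the eigenvalue condition behind Proposition 2 of Strehle et al. (2020).

We call a law *degenerate* if $|Yr+I_{\rm L}(r)|$ is constant on an interval for some $Y$ with $\operatorname{Re}Y>0$.

**Remark 1.** ZIP and exponential laws with nonnegative parameters are nondegenerate. Each piece extends analytically to $(0,\infty)$ with $P\ge0$, and there $|Yr+I_{\rm L}(r)|\ge r\operatorname{Re}Y$ is unbounded.

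### 2.2 Operating Points and Their Stability

**Theorem 1.** *Fix a load law satisfying Assumption 1.*

**(A)** *If $g^*\le0$, every microgrid has exactly one equilibrium, and it is globally asymptotically stable. An $\varepsilon$-equilibrium can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

**(B)** *If $g^*>0$, every microgrid still has an equilibrium, but:*

1. *For some constant $\varepsilon>0$, computing an $\varepsilon$-equilibrium is PPAD-complete.*
2. *It is NP-hard to distinguish microgrids with a locally exponentially stable equilibrium from microgrids in which every equilibrium is unstable.*

*Both hardness statements hold for microgrids of bounded degree whose parameters come from a fixed finite list. If the law is nondegenerate, $r^*$ maximizes $g$, and $\eta>0$, one may also require that every equilibrium satisfies*

$$
\big||U_k|-r^*\big|\le\eta\ \text{ at all buses},\qquad |U_k-U_l|\le\eta\ \text{ across all lines}.\tag{3}
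$$

*The list and $\varepsilon$ depend on the law and on $\eta$.*

Part (A) combines the energy argument of Strehle et al. with standard facts about monotone maps. The new content is the hardness in (B).

*Proof of (A), of existence, and of membership in PPAD.* The Hermitian part of $\mathbf Y$ is a grounded Laplacian with positive rational weights. It is therefore bounded below by some $\mu>0$ of polynomial bit length. Let $L_F$ be a Lipschitz constant of $F$, also of polynomial bit length.

If $g^*\le0$, then $F$ is $\mu$-strongly monotone. It has a unique zero $U^\circ$ (Minty, 1962), and $\|U^\circ\|\le\|\mathbf J\|/\mu$. The deviations from this equilibrium satisfy

$$
\frac{d}{dt}\,\frac12\Big(\sum_eL_e|\Delta I_e|^2+\sum_kC_k|\Delta U_k|^2\Big)\le-\sum_eR_e|\Delta I_e|^2 .
$$

If all $\Delta I_e$ vanish identically, then $\Delta U$ is equal at the two ends of each line, and hence zero. LaSalle's principle gives global asymptotic stability.

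For $\|X-U^\circ\|\le\delta$,

$$
\langle F(U),X-U\rangle\le\|U-U^\circ\|\big(L_F\delta-\mu\|U-U^\circ\|\big).
$$

Thus, whenever $\|F(U)\|\ge\varepsilon/2$, an evaluation of $F(U)$ to polynomially many bits separates $U$ from the ball of radius $\mu\varepsilon/(4L_F^2)$ around $U^\circ$. The ellipsoid method (Grötschel et al., 1988) therefore finds an $\varepsilon$-equilibrium in polynomial time.

For any value of $g^*$, we have $\langle F(U),U\rangle\ge\mu\|U\|^2-\|\mathbf J\|\|U\|$. Let $T(U)$ be the radial retraction of $U-F(U)$ onto a centered cube of half-width at least $(\|\mathbf J\|+1)/\mu$. Suppose that $X=T(U)$ satisfies $\|X-U\|\le\delta<1/(1+L_F)$, and write $U-F(U)=(1+\lambda)X$ with $\lambda\ge0$. Then $\|F(X)+\lambda X\|<1$.

If $\lambda>0$, then $X$ lies on the boundary of the cube, so $\langle F(X),X\rangle\ge\|X\|$, a contradiction. Hence $\lambda=0$ and $\|F(U)\|\le\delta$.

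Brouwer's theorem now gives an equilibrium. Finding approximate fixed points of polynomial-time computable self-maps of a cube, with Lipschitz constants of polynomial bit length, is in PPAD (Etessami and Yannakakis, 2010). To make $T$ rational, interpolate $y$ linearly in $|V|^2$ on a sufficiently fine rational grid. ∎

From now on, $g^*>0$.

## 3. Modeling of a Non-Passive Load as a Switch

Let $r^*$ attain the maximum in (2). Using the corresponding one-sided values, set

$$
Y_*=|b(r^*)|-a(r^*),\qquad G(V)=Y_*V+I_{\rm L}(V),\qquad e(r)=|G(r)|.
$$

Since $\operatorname{Re}Y_*=g^*$, the map $G$ is monotone, and $e(r)\ge g^*r$. Let $D(V)$ be its real $2\times2$ Jacobian, taken one-sidedly at break points. Rotational symmetry gives

$$
D(V)[jV]=jG(V),\qquad \det D=\frac{e\,e'}{r}\ge0,\qquad \operatorname{tr}D=2(g^*+\operatorname{Re}a)\ge g^*.\tag{4}
$$

The trace bound holds because the symmetric part is positive semidefinite and $\langle D[jV],jV\rangle\ge g^*r^2$. In particular, $e$ is nondecreasing. Since also $\det D=|Y_*+a|^2-|b|^2$, a one-sided derivative of $e$ vanishes at $r^*$.

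Put $e^*=e(r^*)$ and $Z=G^{-1}(e^*)$. On $Z$ we have $e^*\operatorname{Re}V=\langle G(V),V\rangle>0$. A monotone matrix has equal left and right kernels, so (4) implies

$$
V\in Z,\ \ \det D(V)=0\quad\Longrightarrow\quad D(V)=\operatorname{diag}(0,\ e^*/\operatorname{Re}V).\tag{5}
$$

The set $Z$ is compact. It is convex, being a fiber of a continuous monotone map. It meets the circle of radius $r$ once if $e(r)=e^*$, and otherwise not at all. Two cases remain. In each we define an amplitude $\sigma$ for a small coupling strength $t>0$.

**Case I: $Z=\{V^*\}$.** On the two sides of $r^*$,

$$
e(r)-e^*\sim\pm k_\pm|r-r^*|^{m_\pm},\tag{6}
$$

with $k_\pm>0$ and integers $m_\pm\ge1$. Here $m=\max(m_+,m_-)\ge2$. Put $q=1/m$ and $\sigma=\sigma_0t^{1/(m-1)}$, where the real constant $\sigma_0\ne0$ is chosen below.

**Case II: $Z$ is a segment.** This occurs only for degenerate laws. By (5), the segment is horizontal. Write $Z=[V^*,V^*+\sigma]$ with $\sigma>0$, and put $q=0$.

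In both cases we use the scaled variables

$$
V=V^*+\sigma z,\qquad G(V)=e^*+t\sigma\zeta.\tag{7}
$$

The limiting response in Case I will be

$$
f(w)=\begin{cases}w^q,&w\ge0,\\-c_-|w|^q,&w<0,\end{cases}
$$

for a constant $c_-\ge0$. In Case II, $f$ is the unit step, with $f(0)=[0,1]$.

A point $(w,x)$ on the graph of $f$ is *regular* if $w\ne0$, or if Case II holds and $0<x<1$. At a regular point, let $d=1/f'(w)\in[0,\infty]$, with $d=0$ on the vertical segment.

**Lemma 1 (Response of one load).** *For suitable $\sigma_0$ and $c_-$, the following hold.*

1. *For all $V\in\mathbb C$ and $t\le1$, we have $|z|\le C(1+|\zeta|^{1/2}+t|\zeta|)$.*
2. *If $t\to0$ and $(z,\zeta)\to(x,\zeta^\circ)$ along a sequence, then $x$ is real and $x\in f(w)$, where $w=\operatorname{Re}\zeta^\circ$.*
3. *If this limit is regular, then $G$ is eventually smooth near $V$, and*
$$
t\,\big(ts+D(V)\big)^{-1}\longrightarrow\operatorname{diag}\Big(\frac1{s+d},\,0\Big)
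$$
*uniformly for $\operatorname{Re}s\ge0$. If $d=0$, a fixed neighborhood of $s=0$ is excluded.*

*Proof.* (1) Let $\delta=|G(V)-e^*|$. Then $|e(r)-e^*|\le\delta$. Monotonicity of $e$, the bound $e(r)\ge g^*r$, and (6) in Case I give $\big|r-|V^*|\big|\le C(\delta^q+\delta)$. Moreover,

$$
V=\frac{G(V)}{Y_*+y(r)},\tag{8}
$$

where the denominator is Lipschitz and bounded away from zero. Hence $|V-V^*|\le C(\delta^q+\delta)$. Now substitute (7) and use $q\le1/2$.

(2) We have $e(r)-e^*=t\sigma(w+o(1))$. In Case II, $V$ tends to a point of $Z$, so $x\in[0,1]$. If $w>0$, then $r$ exceeds every radius in $Z$, which forces $x=1$. Similarly, $w<0$ forces $x=0$.

In Case I, first take $\sigma_0=1$, and pass to a subsequence on one side of $r^*$. Taylor expansion on that side gives $D(V^*)x=0$, so $x$ is real by (5). Consequently,

$$
r-r^*=\sigma\big(x\operatorname{Re}V^*/r^*+o(1)\big).
$$

If the order $m_\pm$ of this side equals $m$, then (6) gives $\pm x\ge0$ and $w=\pm k_\pm|x\operatorname{Re}V^*/r^*|^m$. If the order is smaller, it gives $x=0$ and $\pm w\ge0$.

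Thus $x=\pm c_\pm|w|^q$ for $\pm w\ge0$, where $c_\pm\ge0$ are not both zero. A general $\sigma_0$ replaces $f(w)$ by $f(\sigma_0w)/\sigma_0$. We choose its sign and size so that $c_+=1$.

(3) If $w\ne0$, then $r$ approaches an end radius $r_0$ of $Z$ without being equal to it, so $r$ is eventually not a break point. Inside the segment of Case II, (8) with $V=\sqrt{r^2-(\operatorname{Im}V^*)^2}+j\operatorname{Im}V^*$ shows that $y$ is analytic. This proves smoothness.

Pass to a subsequence along which $D(V)$ converges. If the limit is nonsingular, its eigenvalues have positive real parts by (4). The expression in the claim is then $O(t)$. This case occurs only on a horizontal branch of $f$, where $d=\infty$.

Otherwise the limit has the form (5). The small eigenvalue of $D(V)$ is then

$$
\lambda=(1+o(1))\,e'(r)\operatorname{Re}V/r\ge0,
$$

and its spectral projection $\Pi$ tends to $\operatorname{diag}(1,0)$. Inside the segment, $\lambda=0$. For $w\ne0$, we have $e'(r)\sim m_0(e(r)-e^*)/(r-r_0)$, where $m_0$ is the order of vanishing on that side. This gives $\lambda/t\to mw/x=d$ on a power branch, and $\lambda/t\to\infty$ on a horizontal branch. Finally, $t(ts+D)^{-1}=\Pi/(s+\lambda/t)+O(t)$. ∎

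## 4. Interconnection of the Switches by π-Lines

A *program* consists of a real matrix $W$ and a real vector $c$. Its solutions satisfy

$$
x_i\in f(w_i),\qquad w=c+Wx.\tag{9}
$$

A *$\delta$-solution* satisfies the first relation exactly and the second up to $\delta$ in each coordinate.

We fix a family of programs whose entries come from a finite set, with boundedly many nonzero entries in each row and column. All constants and error terms below are uniform over the family. In particular, they do not depend on the number of loads.

Parameters are chosen in this order: the family, $\eta$, the constants $\varphi_0,\rho,M$ introduced below, then $t$, then $K$, then the rounding precision, and finally $\varepsilon$.

### 4.1 Directed Coupling

Reducing weakly coupled critical systems to scalar ones is a familiar technique (Hoppensteadt and Izhikevich, 1997). To obtain directed coupling, we give the loads different phases, an idea borrowed from parametric amplifiers (Kamal et al., 2011).

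Color the interaction graph of $W$ greedily with boundedly many colors. Assign distinct multiples of a small angle $\varphi_0$ to the colors, all in $[0,\pi/2)$. Let $\varphi_i$ be the angle of load $i$, and write its bus voltage as $U_i=e^{j\varphi_i}V_i$.

For neighboring loads, $\sin2(\varphi_k-\varphi_i)\ne0$. There is therefore a complex *symmetric* matrix $\Gamma$, with the same interaction graph, such that

$$
\Omega_{ik}:=-\Gamma_{ik}e^{j(\varphi_k-\varphi_i)}\quad\text{satisfies}\quad\operatorname{Re}\Omega=W.
$$

Indeed, $W_{ik}$ and $W_{ki}$ impose two independent real equations on $\Gamma_{ik}$, and we take $\Gamma_{ii}=-W_{ii}$.

A linear network with admittance matrix $Y_*\mathrm{Id}+t\Gamma$ and suitable source currents gives the following mismatch in the local phases:

$$
\Phi_i(V)=G(V_i)-e^*-t\sigma c_i-t\sum_k\Omega_{ik}(V_k-V^*)
=t\sigma\,(\zeta-c-\Omega z)_i.\tag{10}
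$$

Call $V$ *admissible* if $\|\Phi(V)\|_\infty\le t^2|\sigma|(1+\|V\|_\infty)$.

**Lemma 2 (Control of all solutions).** *As $t\to0$, the vectors $z$ and $\zeta$ are uniformly bounded over all admissible $V$. The pair $(\operatorname{Re}\zeta,z)$ is within $o(1)$ of an $o(1)$-solution of (9) in every coordinate.*

*Proof.* Admissibility gives $\zeta=c+\Omega z+O(t)(1+\|z\|_\infty)$. By Lemma 1(1),

$$
\|z\|_\infty\le C\big(1+\|z\|_\infty^{1/2}+t\|z\|_\infty\big).
$$

This bounds $z$ for small $t$, and hence $\zeta$. By Lemma 1(2) and compactness, each $(\operatorname{Re}\zeta_i,z_i)$ is uniformly close to the graph of $f$. In particular, $\operatorname{Im}z=o(1)$, so $\operatorname{Re}\zeta=c+W\operatorname{Re}z+o(1)$. ∎

### 4.2 Realization of the Steady State

Realizability of admittance matrices at a single frequency is well understood (Milton and Seppecher, 2008; Rote, 2019). We need a particular realization, because its internal voltages and its dynamics also matter.

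**Lemma 3.** *For small $t$ and large $K$, each program can be turned in polynomial time into a microgrid of bounded degree, with parameters from a finite rational list, such that:*

1. *After elimination of the unloaded buses, the mismatch in the local phases differs from $\Phi(V)$ by an affine map of size $O(1/K)(1+\|V\|_\infty)$.*
2. *For some constant $\varepsilon>0$, the load voltages of every $\varepsilon$-equilibrium are admissible.*
3. *In Case I, every equilibrium satisfies (3).*

*Proof.* **Links.** Join two load buses to a new unloaded hub by lines of series admittance $y_1$. Join the hub to a DGU of voltage $V^*$ by a line of series admittance $y_2$. If the hub capacitance is $C_h$, eliminating the hub gives the off-diagonal entry

$$
-\frac{y_1^2}{2y_1+y_2+jC_h}.
$$

Require $|y_1|,C_h\le\rho|y_2|$ for a small $\rho$. For bounded load voltages, the hub voltage is then $V^*+O(\rho)$.

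The arguments of $y_1$ and $y_2$ range over $(-\pi/2,0)$, so that of $y_1^2/y_2$ ranges over $(-\pi,\pi/2)$. We can therefore obtain three directions whose successive gaps are less than $\pi$. After scaling, at most two such links in parallel realize any $\Gamma_{ik}$.

Multiply all link admittances and capacitances by $t$. The links then realize $t\Gamma_{ik}$ and contribute $O(t)$ to the diagonal. To obtain (10), it remains to supply each load bus with a current $J_i-Y_iU_i$, where $J_i$ is bounded and $Y_i=Y_*+O(t)$.

**Feeders.** Let $M\ge2$ be a power of two. Put

$$
\theta=\frac{\pi}{2M},\qquad\lambda_h=4\sin^2\frac{h\theta}2,\qquad\alpha_i+j\beta_i=\frac{Y_i}M.
$$

For small $t$, we have $\alpha_i>0$. Make load bus $i$ the midpoint of a path with buses $0,\dots,2M$. Each of its lines has

$$
L=\lambda_1/K,\qquad R=\alpha_iL/K,
$$

and capacitance $(K+\beta_i)/2$ at each end. With $U_i^*=e^{j\varphi_i}V^*$, the end buses are DGUs with voltages

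$$
u_0=jU_i^*+\frac{(R+jL)J_i}{\sin\theta},\qquad u_{2M}=-jU_i^*.
$$

Suppose that a current $I$ is drawn at the midpoint. Expand the interior voltages as

$$
u_k=jU_i^*\cos k\theta+\sum_{h=1}^{2M-1}A_h\sin hk\theta .
$$

In Kirchhoff's equations, mode $h$ is multiplied by $\lambda_h/(R+jL)+j(K+\beta_i)$. For $h=1$ this factor is $\alpha_i+j\beta_i+O(1/K)$. For $h\ge2$ its modulus is of order $K$.

The cosine term leaves a bounded residual. This residual is antisymmetric about the midpoint, and hence orthogonal to the first mode. Since $\sum_k\sin^2hk\theta=M$, projection onto the modes gives

$$
\begin{aligned}
\big(Y_i+O(1/K)\big)A_1&=J_i-I,\\
u_k&=jU_i^*\cos k\theta+A_1\sin k\theta+O(1/K)(1+|I|).
\end{aligned}\tag{11}
$$

As $u_M=U_i$, we obtain $I=J_i-Y_iU_i+O(1/K)(1+|U_i|)$. This proves (1).

For fixed $K$, the connected sets of unloaded non-DGU buses come from a finite list and have invertible admittance matrices. A mismatch of at most $\varepsilon$ at all buses therefore gives a reduced mismatch of at most $C_K\varepsilon$. This proves (2).

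In Case I, Lemma 2 gives $U_i=U_i^*+O(\sigma)$. Then (11) gives

$$
u_k=jU_i^*e^{-jk\theta}+O(|\sigma|+1/K).
$$

Choosing $M$ large and $\varphi_0,\rho$ small, and then $t$ and $1/K$ small, proves (3).

Finally, all parameters are determined by bounded local data, so they take finitely many values. Round them once and for all to rationals. We do this so finely that the change is absorbed in the $O(1/K)$ errors above and in the $O(1/K^2)$ error below. ∎

### 4.3 Stability under the Line Dynamics

We call a family of matrices *uniformly stable* if their resolvents are uniformly bounded on the closed right half-plane. We call it *uniformly unstable* if each member has an eigenvalue inside one of finitely many fixed circles in the open right half-plane, with a uniform resolvent bound on that circle.

Norms are spectral norms. Note that bounded entries and bounded degree give a norm bound independent of the dimension.

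**Lemma 4.** *Fix a small $t$. Consider a set of programs and vectors $V$, with $G$ smooth near each $V_i$, for which the matrices $-D\Phi(V)$ are uniformly stable, respectively uniformly unstable. For all sufficiently large $K$, every equilibrium of (1) with such load voltages is locally exponentially stable, respectively unstable.*

*Proof.* Put $\kappa=1/K$, and let $\partial$ denote the time derivative plus $j$. With the feeder currents divided by $K$, the linearized equations of feeder $i$ are

$$
\begin{aligned}
\lambda_1(\partial+\kappa\alpha_i)\iota_k&=u_{k-1}-u_k,\\
(1+\kappa\beta_i)\,\partial u_k&=\iota_k-\iota_{k+1}-\kappa\,\delta_{kM}I,
\end{aligned}\tag{12}
$$

with $u_0=u_{2M}=0$. Here $I$ is the linearized current drawn by the load and the links, including their capacitances. The complete state matrix has the form $A_0+\kappa B+O(\kappa^2)$, with $B$ bounded.

**Spectrum of $A_0$.** At $\kappa=0$, the feeders are autonomous and drive the links. The links with grounded terminals are asymptotically stable by the energy argument of Section 2.2.

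On a feeder, $\partial$ is skew-adjoint for the squared norm $\sum|u_k|^2+\lambda_1\sum|\iota_k|^2$. Its eigenvalues are simple and equal $j\nu$, where

$$
\nu\in\{0,\pm\nu_1,\dots,\pm\nu_{2M-1}\},\qquad\nu_h=\frac{\sin(h\pi/4M)}{\sin(\pi/4M)}.
$$

The mode $\nu=0$ is a uniform current. The modes $\pm\nu_h$ have voltage profile $\sin hk\theta$, and each of the two sums in their squared norm equals $M$.

The load Jacobians are only real-linear, so we adjoin the conjugate equations. The feeder eigenvalues are then $j(\nu-1)$ in one copy and $-j(\nu'-1)$ in the other. They coincide only if $\nu+\nu'=2$.

Because $M$ is a power of two, $\cos(\pi/4M)$ has degree $2M$ over $\mathbb Q$. The numbers $\sin(h\pi/4M)=\cos((2M-h)\pi/4M)$ are polynomials in it of distinct degrees less than $2M$. They are thus linearly independent over $\mathbb Q$, and the only coincidence is $\nu=\nu'=1$.

**First-order blocks.** Block-diagonalize $A_0$ by extending each feeder mode with the steady-state response of the links at its frequency. This change of basis and its inverse are uniformly bounded. Projecting (12) onto the modes gives the diagonal blocks of $B$.

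For $\nu=0$, the block is $-\operatorname{diag}(\alpha_i)$. For $\nu=\pm\nu_h\ne1$, it is

$$
-\frac1{2M}\Big[M\operatorname{diag}(\alpha_i+j\nu\beta_i)+\sin^2\!\frac{h\pi}2\,\Big(\operatorname{diag}a(|V_i|)+\mathbf Y_{\rm link}(\nu)\Big)\Big].\tag{13}
$$

The admittance matrix $\mathbf Y_{\rm link}(\nu)$ of the passive links has positive semidefinite Hermitian part. The coefficient $b$ does not appear in (13), because it couples the two copies.

We have $M\alpha_i=g^*+O(t)$, and $g^*+\operatorname{Re}a\ge g^*/2$ by (4). Hence all these blocks and their conjugates have uniformly negative definite Hermitian parts.

For $\nu=1$, the two copies form a single block, which contains the full load Jacobians. Up to the rotations $e^{j\varphi_i}$, this block is $-D\Phi(V)/(2M)$.

**Perturbation.** For small $\kappa$, an eigenvalue $s$ with $\operatorname{Re}s\ge0$ must lie near one of the finitely many imaginary eigenvalues $s_0$ of $A_0$. Near $s_0$, all other blocks of the characteristic matrix have bounded inverses. Eliminating them leaves the analytic Schur complement

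$$
s-s_0-\kappa B_{s_0}+O(\kappa^2),
$$

where $B_{s_0}$ is the block just computed.

If $B_{s_0}$ is uniformly stable, the inverse of $s-s_0-\kappa B_{s_0}$ is $O(1/\kappa)$ for $\operatorname{Re}s\ge0$. The Schur complement is then invertible. This proves the stable case.

In the unstable case, the same estimate holds for $s_0=0$ on one of the given circles, scaled by $\kappa/(2M)$. By homotopy, the error term does not change the number of zeros of the determinant inside that circle. The state matrix therefore has an eigenvalue with positive real part. Lyapunov's indirect method completes the proof. ∎

## 5. Hardness for Non-Passive Loads

### 5.1 Computing an Operating Point

We use the problem Pure-Circuit. Its nodes must be assigned values in $\{0,1,\bot\}$, and each node is the output of exactly one gate.

- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if either input is $1$.
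- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding such an assignment is PPAD-complete, even when every node has total degree at most four (Deligkas et al., 2022, Theorem 2.1 and Remark 2).

**Proposition 1.** *The hardness assertion in Theorem 1(B1) holds, with the stated restrictions on the microgrids.*

*Proof.* We first construct a threshold element. In Case II, it is a single load with output $\xi=x$.

In Case I, take a chain of $k$ loads, each feeding its value $x$ to the input $w$ of the next. Put $\bar c=c_-^{1/(1-q)}$, and define the output as $\xi=(x_{\rm last}+\bar c)/(1+\bar c)$. The $k$-th iterate of $f$ equals $w^{q^k}$ for $w\ge0$ and

$$
-c_-^{\,1+q+\dots+q^{k-1}}|w|^{q^k}\quad\text{for }w<0.
$$

The input–output map $\Theta_k$ is therefore continuous and nondecreasing, and it tends to the unit step for $w\ne0$. Also, $|\Theta_k(w)|\le C(1+|w|^{1/2})$ with $C$ independent of $k$.

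Assign one element to each node. The output node of a NOR gate with inputs $u,v$ receives the input $\frac12-\xi_u-\xi_v$. The two output nodes of a PURIFY gate with input $u$ receive $\xi_u-0.3$ and $\xi_u-0.7$.

In Case I, suppose that every output is within $1$ of $\Theta_k$ applied to its input. Sublinear growth then bounds all inputs by a constant $w_{\max}$ independent of $k$. Fix $k$ so that $\Theta_k$ is within $0.05$ of the step for $0.1\le|w|\le w_{\max}$.

These programs form a family as in Section 4. Apply Lemma 3, take any $\varepsilon$-equilibrium, and read off the outputs $\xi$ from the load voltages, using fixed rational approximations of the constants. By Lemma 2, for small enough $t$:

- every output lies in $[-0.1,1.1]$;
- an input of at least $0.2$ gives an output of at least $0.9$;
- an input of at most $-0.2$ gives an output of at most $0.1$.

Decode $\xi\le0.1$ as $0$, $\xi\ge0.9$ as $1$, and everything else as $\bot$.

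A NOR element receives at least $0.3$ if both gate inputs are $0$, and at most $-0.3$ if one of them is $1$. The two PURIFY elements receive inputs that differ by $0.4$, so at least one has modulus at least $0.2$. If the gate input is $0$ or $1$, both have modulus at least $0.2$ and the correct sign. Thus all gates are satisfied. ∎

### 5.2 Deciding Whether a Stable Operating Point Exists

**Proposition 2.** *Theorem 1(B2) holds, with the stated restrictions on the microgrids.*

*Proof.* We reduce from 3-SAT with at most four occurrences of each variable, which is NP-complete (Tovey, 1984). Each variable becomes a bistable load. Each clause becomes a ring oscillator that a true literal switches off.

**Variables.** Use one load with $w=x-b_0$. In Case I, choose $0<b_0<\max_{w>0}(w^q-w)$. By concavity, the equation $f(w)-w=b_0$ has two positive roots, with $f'>1$ at the smaller and $f'<1$ at the larger. By convexity, it has one negative root, where $f'<1$. In Case II, choose $b_0=1/2$, which gives $x\in\{0,\frac12,1\}$.

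In both cases there are exactly three states $x_-<x_0<x_+$. They are regular, with

$$
d>1\ \text{ at }x_\pm,\qquad d<1\ \text{ at }x_0.\tag{14}
$$

The signal of a positive literal is $x-x_-$, and that of a negative literal is $x_+-x$. Let $\ell\ge0$ be the sum of the three signals of a clause.

**Clauses.** Use three loads with

$$
w_i=c_0+\Lambda\ell-\gamma x_{i-1},\qquad i\in\mathbb Z/3.
$$

In Case I, take $\gamma=3m$ and $c_0=1+\gamma$. The threefold composition of a nonincreasing map has at most one fixed point. Hence the only solution is the symmetric one, given by

$$
w+\gamma w^q=1+\gamma+\Lambda\ell,\qquad d=mw^{1-q}.
$$

It has $w\ge1$, with equality when $\ell=0$. We choose $\Lambda$ large.

In Case II, take $\gamma=1$, $c_0=1/2$ and $\Lambda=2$. For $\ell=0$, the only solution is $x_i=1/2$, since any other value would force $0$ and $1$ to alternate around an odd cycle. Every other possible value of $\ell$ is at least $1/2$, and gives $w_i>0$ and $x_i=1$.

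In both cases, each ring has a unique state for given states of the variables. This state is symmetric and regular, and

$$
d<\gamma/2\ \text{ if }\ell=0,\qquad d>2\gamma\ \text{ if }\ell\ge x_+-x_-.\tag{15}
$$

The program has two layers, variables and rings, with finitely many local types and states. By Lemma 2 and compactness, every admissible $V$ is therefore within $o(1)$ of an exact solution in every scaled coordinate, uniformly over all formulas.

**Linearization.** Write $\mathbf D=\operatorname{diag}D(V_i)$ and regard $\Omega$ as a real matrix. Then

$$
ts+D\Phi(V)=(ts+\mathbf D)\big[\mathrm{Id}-t(ts+\mathbf D)^{-1}\Omega\big].\tag{16}
$$

Order the real parts before the imaginary parts. By Lemma 1(3), the bracket differs by $o(1)$ in norm from a block triangular matrix with diagonal blocks

$$
\mathrm{Id}-\operatorname{diag}\Big(\frac1{s+d_i}\Big)W\qquad\text{and}\qquad\mathrm{Id}.
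$$

The first of these is itself block triangular with two layers. Its diagonal blocks have determinants

$$
1-\frac1{s+d}\ \text{ for a variable},\qquad 1+\Big(\frac{\gamma}{s+d}\Big)^3\ \text{ for a ring}.
$$

For finite $d$, their zeros are $1-d$, respectively $-d-\gamma$ and $-d+\gamma e^{\pm j\pi/3}$. Only finitely many zeros occur over all formulas and states.

**Unsatisfiable formulas.** In each solution of the program, either some variable is at $x_0$ or some clause has $\ell=0$. By (14) and (15), one of the determinants has a zero in the open right half-plane.

Surround this zero by a small circle in that half-plane which avoids the finite list of zeros. Since there are only two layers, the limiting matrix has a uniformly bounded inverse on the circle. For small $t$, the same holds for the bracket in (16), whose determinant has a zero inside the circle by homotopy. The factor $ts+\mathbf D$ is invertible for $\operatorname{Re}s>0$, with inverse bounded by $1/(t\operatorname{Re}s)$, because $\mathbf D$ is monotone.

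For this fixed $t$, the matrices $-D\Phi(V)$ are thus uniformly unstable over all admissible $V$. By Lemmas 3 and 4, every equilibrium of the microgrid is unstable.

**Satisfiable formulas.** A satisfying assignment gives a solution $(w^\circ,x^\circ)$ with all $w_i^\circ\ne0$. It has $f'<1$ at the variables and $\gamma f'<1/2$ in the rings. Consider the box

$$
|\operatorname{Re}z_i-x_i^\circ|\le\delta_i,\qquad|\operatorname{Im}z_i|\le\delta',
$$

where $\delta_i=\delta$ for variables and $\delta_i=(4\Lambda/\gamma)\delta$ for ring loads. For small fixed $\delta$, the map $x\mapsto f(c+Wx)$ sends the real part of this box into itself with a uniform margin. The box also contains no other solution of the program. Choose $\delta'$ much smaller than the margin.

By Lemma 3(1), the exact equilibrium equations have the form $\zeta=c+\Omega z+O(t)$ on the box, with an affine error term. Given $z$, evaluate this right-hand side and solve (7) for a new $z$. The modulus of $e^*+t\sigma\zeta$ is close to $e^*$ but different from it. There $e$ is strictly increasing, so (8) determines the new $z$ uniquely and continuously.

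By Lemma 1(2), this map sends the box into itself for small $t$. Brouwer's theorem gives an equilibrium in the box.

For admissible vectors in the box and $\operatorname{Re}s\ge0$, we have $|1/(s+d)|\le1/d<1$ in the variable blocks and $|\gamma/(s+d)|<1/2$ in the ring blocks. The bracket in (16) therefore has a uniformly bounded inverse. For fixed small $t$, so does the first factor, by Lemma 1(3). Hence $-D\Phi(V)$ is uniformly stable, and Lemma 4 shows that the equilibrium is locally exponentially stable. ∎

This completes the proof of Theorem 1.

**Remark 2.** The proof of (A) also covers mixtures of finitely many passive laws, whereas (B) needs only one non-passive law. The same dichotomy therefore holds for every finite catalog of loads. Moreover, (B1) concerns only steady states. It applies to any dynamic loads with the given steady-state law and to any DGU controllers without steady-state voltage error.

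## 6. Examples

For a constant-power load with $P>0$ and $Q=0$ on the band, $g(r)=P/r^2$. Thus $r^*=r_-$ and $Y_*=P/r_-^2$. The function $e$ is linear below $r_-$ and has a quadratic contact above it. The switch is $f(w)=\sqrt{\max(w,0)}$.

Next, take the initial ZIP load simulated by Strehle et al. (2020). In SI units,

$$
P=0.15r^2+2r+4500,\qquad Q=0.05r^2+9r+19000.
$$

The condition $g(r)\le0$ reads

$$
0.15r^2+r\ge\sqrt{(r+4500)^2+(4.5r+19000)^2},
$$

which holds above approximately $373$ V. Continue the law by constant impedances outside a band around $400$ V. For the band $\pm5\%$, every microgrid is globally asymptotically stable and its operating point can be approximated in polynomial time. For the band $\pm10\%$, approximating an operating point is PPAD-complete, and deciding whether a stable one exists is NP-hard.

## 7. Conclusion

For loads satisfying Assumption 1, passivity is the exact boundary of tractability on networks of π-lines with ideal DGUs. Unless P = NP, no non-passive law admits a polynomial-time test that is necessary and sufficient for the existence of a stable equilibrium, even when the test is given the entire network. Unless all PPAD problems are solvable in polynomial time, no such law admits a polynomial-time load flow algorithm.

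These are worst-case statements, and they leave room for useful sufficient conditions. The hard networks contain many DGUs and finely tuned half-wavelength feeders carrying large currents. For nondegenerate laws they operate near the voltage of largest passivity shortage, which may be a tier boundary. We have not estimated the constants. It remains open where the boundary lies for radial networks or for restricted ranges of line parameters.
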